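# A RIGHT-ANGLE THRESHOLD FOR THE COMPRESSED REDISTRIBUTED BUNDLE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The redistributed proximal bundle method of Hare and Sagastizábal is known to find stationary points when its convexification parameter settles above a threshold that the method cannot verify. This work determines how much survives without that hypothesis for the variant that compresses its bundle to three cuts. Consider a nonterminating run on a lower-$\mathcal C^2$ function with a bounded level set. If the final parameter is positive, or if the prox-centers converge, then every accumulation point has two subgradients with nonpositive inner product. Such a point is stationary whenever the function is differentiable there, a guarantee that fails for the variants with more memory. The right angle is optimal: for every larger angle below $\pi$, we construct a maximum of quadratics in the plane on which an open set of starting points leads to nonstationary kinks of approximately that angle. When the parameter stays at zero, a locally Lipschitz gradient still ensures one stationary accumulation point. A construction in $\mathbb R^4$ shows that no Hölder exponent below one does.

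**Key words.** nonconvex optimization, nonsmooth optimization, bundle method, aggregation, lower-$\mathcal C^2$, counterexample

**AMS subject classifications.** Primary, 90C26, 49J52; Secondary, 65K10

## 1. Introduction.

Our subject is the problem

$$\min_{x\in\mathbb R^N} f(x),$$

where $f$ is lower-$\mathcal C^2$ and is known through an oracle returning a value and one subgradient. The redistributed bundle method of Hare and Sagastizábal [5], which builds on [4], forms cutting planes for $f+\frac\eta2|\cdot-\hat x|^2$, where $\hat x$ is the prox-center. It raises $\eta$ only when some cut passes above the function at $\hat x$.

The parameter eventually settles at a value $\bar\eta$. Theorem 1 of [5] proves stationarity if $\bar\eta$ exceeds an ideal threshold $\rho^{id}$, and draws no conclusion if $\bar\eta\le\rho^{id}$. The concluding section of [5] asks for a simple example of the second case.

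The underlying danger is classical. A cut generated far from the prox-center can have a small linearization error by accident and then block the iterates. Locality measures and downshifting were designed to prevent this [11], [8], [12]. The later analyses of convexified models that we know also remove the difficulty by design. Hare, Sagastizábal, and Solodov [6] add a fixed positive margin to the parameter, while [1], [9], [10] work with a valid weak convexity modulus. These results do not describe the original method below its threshold.

We show that its behavior there depends on how the bundle is maintained. Three rules are tested in [5]: keep all cuts, keep the strongly active cuts, or keep only the aggregate cut. Each rule also keeps the newest cut and the cut of the prox-center. Aggregation [7] is normally viewed as a way to save memory, and the analyses in [3] and [5] give the same guarantees with or without it.

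Below the threshold, however, the three-cut rule has a guarantee that the other two lack. Call a point $x$ *acute* if

$$\langle g,g'\rangle>0\quad\text{for all }g,g'\in\partial f(x).$$

Every nonstationary point of differentiability is acute. For nonterminating runs of the three-cut method, under assumption (1) below, we prove the following.

- If $\bar\eta>0$, however small, or if the prox-centers converge, then no accumulation point is acute. Without either hypothesis, all accumulation points are stationary when $N=1$, and at least one is stationary when $\nabla f$ is locally Lipschitz (Theorem 1).
- The right angle in the definition of an acute point cannot be enlarged. Convergence to a nonstationary kink of nearly any prescribed obtuse angle occurs from an open set of starting points. The failure survives perturbation of the function, and $\bar\eta/\rho^{id}$ can be arbitrarily close to one (Theorem 2).
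- The hypotheses concerning $\bar\eta=0$ are needed. For each $\alpha<1$ there is a function on $\mathbb R^4$ with locally $\alpha$-Hölder gradient, and a run whose accumulation points form a torus of nonstationary points (Theorem 3).

The link between aggregated subgradients and conjugate directions goes back to Wolfe [14], and our analysis develops that viewpoint. The aggregate cut gives the iterates inertia, and new cuts act as impulses. Impulses at mutually acute angles can deflect the motion, but locally they can slow it only by a bounded factor. At an obtuse kink they can bring it to rest.

Section 2 states the assumptions and the algorithm. Section 3 compares retained and aggregated cuts, and section 4 proves the convergence theorem. Sections 5 and 6 contain the two constructions, and section 7 concludes.

## 2. Background, assumptions, and notation.

A finite function is *lower-$\mathcal C^2$* if, near each point, it becomes convex after adding a multiple of $|\cdot|^2$. Such a function is locally Lipschitz. Its subdifferential is convex-valued, locally bounded, and outer semicontinuous, and it reduces to the gradient at points of differentiability [13, Chs. 9–10]. Given a starting point $x^0$ and $M_0>0$, we assume that

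$$\boxed{\begin{array}{c} f:\mathbb R^N\to\mathbb R\text{ is lower-}\mathcal C^2,\text{ and}\\ \mathcal L_0:=\{x: f(x)\le f(x^0)+M_0\}\text{ is bounded.}\end{array}}\tag{1}$$

If the oracle returns $g_y\in\partial f(y)$, put

$$q_y(x):=f(y)+\langle g_y,x-y\rangle-\frac\eta2|x-y|^2 .$$

A *cut* is a convex combination of such functions, always formed with the current value of $\eta$. We write $\hat x_n$ for the prox-center at iteration $n$ and $\hat g_n$ for its oracle subgradient.

**ALGORITHM 1 (THREE-CUT REDISTRIBUTED BUNDLE).**

**Step 0 (Initialization).** Choose $x^0$, $R_0>0$, $M_0>0$, $m\in(0,1)$, and $\Gamma>1$. Set $\hat x_0=x^0$, $(\mu,\eta)=(R_0,0)$, and $\mathcal B_0=\{q_{x^0}\}$.

**Step 1 (Subproblem).** With $R=\mu+\eta$, compute
$$x^{n+1}=\operatorname*{argmin}_x\Big\{\max_{q\in\mathcal B_n}q(x)+\frac R2|x-\hat x_n|^2\Big\}.$$
The *aggregate* $a_n$ is the combination of the cuts given by optimal multipliers. Put $\delta_{n+1}=f(\hat x_n)-a_n(x^{n+1})$, and stop if $\delta_{n+1}=0$.

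**Step 2 (Compression).** Set $\mathcal B_{n+1}=\{q_{x^{n+1}},\,q_{\hat x_n},\,a_n\}$.

**Step 3 (Serious step test).** If $f(x^{n+1})\le f(\hat x_n)-m\delta_{n+1}$, iteration $n$ is *serious* and $\hat x_{n+1}=x^{n+1}$. Otherwise it is *null* and $\hat x_{n+1}=\hat x_n$.

**Step 4 (Update $\eta$).** If some $q\in\mathcal B_{n+1}$ has $q(\hat x_{n+1})>f(\hat x_{n+1})$, replace $\eta$ by $\Gamma\eta^{\min}$, where $\eta^{\min}$ is the least parameter that removes all such violations.

**Step 5 (Update $\mu$).** If $f(x^{n+1})>f(\hat x_n)+M_0$, multiply $\mu$ by $\Gamma$ and restart from $\hat x_n$ with its cut alone. Otherwise increase $n$. Go to Step 1.

This is Algorithm 1 of [5] with zero stopping tolerance and the bundle rule of variants 5 and 6 in its Table 1. The model used there is $\max_q q+\frac\eta2|\cdot-\hat x_n|^2$, with linearization errors as defined in [5, (3)].

By [5, Lemmas 1 and 3], a run satisfying (1) has finitely many restarts, and $\mu$ and $\eta$ are eventually constant. The final value of $\eta$ is $\bar\eta$. Whenever $f+\frac\rho2|\cdot|^2$ is convex, with $\rho>0$, one may take $\rho^{id}=\rho$ in [5].

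The *error* of a cut at the prox-center $\hat x$ is $E(q):=f(\hat x)-q(\hat x)$. Step 4 keeps all errors nonnegative. In the variable $v=x-\hat x$, the subproblem reads

$$\min_v\ \max_{q\in\mathcal B_n}\{-E(q)+\langle\nabla q(\hat x),v\rangle\}+\frac\mu2|v|^2.\tag{2}$$

By duality, $a_n$ minimizes $E(q)+|\nabla q(\hat x)|^2/(2\mu)$ over $\operatorname{conv}\mathcal B_n$. Writing $u_n:=x^{n+1}-\hat x_n$, we have

$$\nabla a_n(\hat x_n)=-\mu u_n,\qquad \nabla a_n(x^{n+1})=-Ru_n,\qquad \delta_{n+1}=E(a_n)+\Big(\mu+\frac\eta2\Big)|u_n|^2.\tag{3}$$

The aggregate attains the maximum of the cuts at $x^{n+1}$, and the cut of the prox-center belongs to the bundle. Hence

$$\langle\hat g_n,u_n\rangle\le -E(a_n)-\mu|u_n|^2\le0.\tag{4}$$

In particular, $u_n=0$ forces $\delta_{n+1}=0$. Thus $u_n\ne0$ throughout a nonterminating run.

*Remark 1.* Replace $f$ by $ct^2f(\cdot/t)$ and $(x^0,R_0,M_0)$ by $(tx^0,cR_0,ct^2M_0)$, where $c,t>0$. The iterates are then multiplied by $t$, and $\eta$ is multiplied by $c$. In our constructions we may therefore take $R_0=1$ and $M_0$ as large as we please.

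We write $A\asymp B$ when $A/B$ lies between two positive constants.

## 3. Compression in a nonconvex setting.

We first illustrate the classical blocking effect when Step 2 is replaced by either of the other two rules of [5].

*Example 1* (retained cuts). Let $f(x)=|x^2-x|$, the first test function of [5] with $N=1$. Take the default values $R_0=M_0=10$ and $m=0.05$, and any $x^0\in(-0.04,-0.01)$.

The first candidate is $y=0.8x^0+0.1\in(0.068,0.092)$. It is null because $f(y)>f(x^0)$, and its cut is $\ell(x)=y^2+(1-2y)x$. For $x<0$ the error of this cut is

$$p(x)=x^2-2(1-y)x-y^2,$$

a decreasing, strictly convex function with a root $\bar x\in(-0.01,0)$.

At a prox-center $x\in[x^0,\bar x)$, the tangent to $f$ meets $\ell$ at the Newton iterate $x^+=x-p(x)/p'(x)\in(x,\bar x)$. Tangents from earlier prox-centers are lower there. The number $-10(x^+-x)\in(-0.4,0)$ lies strictly between the two slopes, so $x^+$ is the next candidate and $\ell$ has a positive multiplier.

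The decrease in $f$ is $\delta-(x^+-x)^2\ge0.96\,\delta$, so the step is serious. No error becomes negative, and $\ell$ is never removed. Hence the prox-centers converge to $\bar x$, where $f'(\bar x)<-1$.

Under compression, an old cut survives only inside the aggregate, whose slope is tied to the last step by (3). For the rest of this section and in section 4, we consider a nonterminating run of Algorithm 1 satisfying (1). We discard the iterations before the parameters become constant, so that $\eta=\bar\eta$.

Let $1-\lambda_n$ be the multiplier of $a_{n-1}$ at iteration $n$. Then (3) gives

$$u_n=(1-\lambda_n)\kappa_nu_{n-1}-\frac{\lambda_n}\mu h_n,\qquad \kappa_n=\begin{cases}R/\mu&\text{if iteration }n-1\text{ is serious},\\ 1&\text{otherwise},\end{cases}\tag{5}$$

where $h_n$ is a convex combination of $\nabla q_{x^n}(\hat x_n)$ and $\nabla q_{\hat x_{n-1}}(\hat x_n)$. Each of these two vectors is within $\eta|u_{n-1}|$ of a subgradient taken at distance at most $|u_{n-1}|$ from $\hat x_n$. So when steps are short, $h_n$ carries only local information.

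For $p<n$, iterating (5) yields

$$u_n=W\Big(\frac R\mu\Big)^{k(p,n)}u_p-\frac S\mu h,\qquad h\in\operatorname{conv}\{h_{p+1},\dots,h_n\}.\tag{6}$$

Here $k(p,n)$ counts the serious iterations among $p,\dots,n-1$, and

$$W=\prod_{j=p+1}^n(1-\lambda_j),\qquad S=\sum_{j=p+1}^n\lambda_j\prod_{i=j+1}^n(1-\lambda_i)\kappa_i\ \ge\ 1-W.$$

If $\eta=0$, then $S=1-W$.

**LEMMA 1** (acute impulses cannot stop the iterates). *Suppose that $|\hat g_p|\le L$, and that $|h_j|\le L$ and $\langle\hat g_p,h_j\rangle\ge c>0$ for $p<j\le n$. If $\mu L|u_n|\le c/2$, then*

$$\Big(\frac R\mu\Big)^{k(p,n)}|u_p|\le K|u_n|,\qquad K:=2\Big(1+\frac{L^2}c\Big).$$

*Proof.* Take the inner product of (6) with $-\hat g_p$ and use (4). This gives $L|u_n|\ge cS/\mu$. Thus $S\le1/2$, and so $W\ge1/2$. Returning to (6),

$$W\Big(\frac R\mu\Big)^{k(p,n)}|u_p|\le|u_n|+\frac{SL}\mu\le\Big(1+\frac{L^2}c\Big)|u_n|.\qquad\square$$

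## 4. Convergence theory.

The next lemma is the usual dual argument for bundle methods. We include it to show that it needs only nonnegative errors.

**LEMMA 2** (vanishing steps). *We have $u_n\to0$, and the sum of $|u_n|^2$ over the serious iterations is finite.*

*Proof.* Since $f$ is bounded below, Step 3 makes $\delta_{n+1}$ summable over the serious iterations. The second assertion follows from (3).

Let $V_n=E(a_n)+\frac\mu2|u_n|^2$ be the optimal dual value at iteration $n$. The cut $a_n$ is feasible in the next dual problem. After a null step, therefore, $V_{n+1}\le V_n$. After a serious step,

$$V_{n+1}\le f(x^{n+1})-a_n(x^{n+1})+\frac{R^2}{2\mu}|u_n|^2\le\Big(1+\frac{R^2}{2\mu^2}\Big)\delta_{n+1}.$$

So $V_n\to0$ if there are infinitely many serious steps.

Otherwise $V_n$ converges. At a null step, the cut $q=q_{x^{n+1}}$ satisfies $(q-a_n)(x^{n+1})>(1-m)\delta_{n+1}$. The affine functions $q-a_n$ have bounded slopes, because the candidates lie in $\mathcal L_0$. Using $(1-\lambda)a_n+\lambda q$ in the next dual problem gives

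$$V_{n+1}\le V_n-\lambda(1-m)\delta_{n+1}+C\lambda^2\qquad(0<\lambda\le1).$$

Letting $n\to\infty$ and then $\lambda\to0$ shows that $\delta_{n+1}\to0$. Hence $u_n\to0$. □

**THEOREM 1** (convergence without the ideal threshold). *Let $f$ satisfy* (1), *and suppose that Algorithm* 1 *does not terminate. The following holds.*

(a) *If $\bar\eta>0$, or if $\{\hat x_n\}$ converges, then no accumulation point $\bar x$ of $\{\hat x_n\}$ is acute. Consequently,*

$$\operatorname{dist}(0,\partial f(\bar x))\le\min\Big\{\frac12\operatorname{diam}\partial f(\bar x),\ \frac1{\sqrt2}\max_{g\in\partial f(\bar x)}|g|\Big\},\tag{7}$$

*and $\bar x$ is stationary if $f$ is differentiable at $\bar x$.*

(b) *If $N=1$, every accumulation point is stationary.*

(c) *If $f$ has a locally Lipschitz gradient, at least one accumulation point is stationary.*

*Proof.* To see item (a), suppose that $\bar x$ is acute. Choose a compact convex neighborhood $G$ of $\partial f(\bar x)$ and constants $c,L>0$ such that $\langle g,g'\rangle\ge c$ and $|g|\le L$ for all $g,g'\in G$.

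By outer semicontinuity and Lemma 2, there is a closed ball $U$ about $\bar x$, of radius $2r>0$, such that $\hat g_j,h_j\in G$ whenever $j$ is large and $\hat x_j\in U$. Lemma 1 therefore applies whenever $p$ is large and $\hat x_p,\dots,\hat x_n\in U$.

If the prox-centers eventually stay in $U$, we obtain $|u_p|\le K|u_n|\to0$ for a fixed large $p$. This contradicts $u_p\neq0$ and settles the case in which they converge.

Now let $\eta>0$. Choose a large $p$ such that $|\hat x_p-\bar x|<r$ and $K(R/\eta)|u_n|<r$ for all $n\ge p$. Suppose that $\hat x_p,\dots,\hat x_n\in U$. Applying Lemma 1 from each serious index between $p$ and $n$ gives

$$|\hat x_{n+1}-\hat x_p|\le K|u_n|\sum_{k\ge0}\Big(\frac\mu R\Big)^k=K\frac R\eta|u_n|<r.$$

By induction the prox-centers stay in $U$, and we reach the same contradiction.

Thus $\langle g,g'\rangle\le0$ for some $g,g'\in\partial f(\bar x)$. Their midpoint is a subgradient, and $|g+g'|^2\le|g|^2+|g'|^2\le|g-g'|^2$. This proves (7).

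For item (b), the prox-centers are bounded and $u_n\to0$, so their accumulation points form a compact interval. Since $f(\hat x_n)$ is monotone, $f$ is constant on this interval. If the interval is a single point, item (a) applies, and in $\mathbb R$ a point that is not acute is stationary. Otherwise its interior points are stationary, and so are its endpoints by outer semicontinuity.

For item (c), suppose that no accumulation point is stationary. By item (a), $\eta=0$ and there are infinitely many serious steps. Moreover, $|\hat g_n|\ge2c>0$ for all large $n$. Let $H$ be a Lipschitz constant of $\nabla f$ on $\mathcal L_0$.

Take two large consecutive serious indices $j<n$. Let $p\in\{j,\dots,n\}$ maximize $|u_p|$, and put $s=|u_p|$. If $p<n$, the vector $h$ in (6) is an average of gradients at points within $2s$ of $\hat x_p$. Hence $|h|\ge c$ and, by (4), $\langle h,u_p\rangle\le2Hs^2$. Since $W=1-S$,

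$$|u_n|^2\ge s^2-S\Big(2+\frac{4H}\mu\Big)s^2+\frac{c^2S^2}{\mu^2}\ge s^2-Cs^4,$$

where the last inequality comes from minimizing over $S$. The resulting bound also holds if $p=n$.

The function $t-Ct^2$ is increasing near zero, and $s\ge|u_j|$. The squared lengths $t_k>0$ of successive serious steps therefore satisfy $t_{k+1}\ge t_k(1-Ct_k)$ for all large $k$. Because $\sum t_k<\infty$, the tail product of the factors $1-Ct_k$ is positive. Thus $t_k$ is bounded away from zero, a contradiction. □

*Remark 2.* Nontermination is also assumed in [5, Thm. 1], and here it cannot be omitted. Let $N=1$, $R_0=1$, and $M_0\geq1$, and let $f(0)=0$, $f'(0)=-1$, and $f(1)=f'(1)=1$. The run from $0$ then stops at $0$ after one null step.

## 5. Stalling at an obtuse kink.

**THEOREM 2** (the right angle is optimal). *Fix any parameters of Algorithm* 1, *an angle $\vartheta\in(\pi/2,\pi)$, numbers $0\le\eta<\rho$, and a tolerance $\tau>0$. There is a coercive function $f$ on $\mathbb R^2$, the maximum of at most five quadratics, with $f+\frac\rho2|\cdot|^2$ convex, for which the following holds on a nonempty open set of starting points.*

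(a) *The algorithm makes infinitely many serious steps, and $|\bar\eta-\eta|<\tau$.*

(b) *The prox-centers converge to a nonstationary point $\bar x$.*

(c) *The set $\partial f(\bar x)$ is a segment. Its endpoints form an angle within $\tau$ of $\vartheta$, and the ratio of their norms is within $\tau$ of one.*

*These conclusions persist when a function of sufficiently small $\mathcal C^2(\mathbb R^2)$ norm is added to each quadratic.*

Letting $\vartheta\downarrow\pi/2$ and $\tau\downarrow0$ shows that both constants in (7) are optimal. Letting $\eta\uparrow\rho$ shows that the hypothesis $\bar\eta>\rho^{id}$ of [5] cannot be replaced by $\bar\eta>c\rho^{id}$ for any $c<1$.

### 5.1. The local mechanism.

Take $\mu=1$ and $M_0\ge1$, and set

$$g=(0,1),\qquad g'=(\sin\vartheta,\cos\vartheta),\qquad e=(1,0).$$

Since $\vartheta$ is obtuse,

$$e=c_1g+c_2g'\quad\text{with }c_1,c_2>0.\tag{8}$$

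Fix $\sigma\in(0,1]$, and let $\varepsilon>0$ be small. Suppose that $f=\max\{f_1,f_2\}$ on the ball $B$ of radius $\varepsilon^3$ about the origin, where $f_1,f_2$ are $\mathcal C^2$ and satisfy on $B$

$$\begin{aligned}|\nabla f_1-g|&\le\varepsilon^2,&\qquad \tfrac\sigma2I&\preceq\nabla^2f_1+\eta I\preceq2\sigma I,\\ |\nabla f_2-g'|&\le\varepsilon^2,& \tfrac\sigma2I&\preceq-(\nabla^2f_2+\eta I)\preceq2\sigma I.\end{aligned}\tag{9}$$

On $B$, a cut generated by $f_1$ at $y$ lies below $f_1$, and a cut generated by $f_2$ at $y$ lies above $f_2$. In both cases the gap at $x$ is between $\frac\sigma4|x-y|^2$ and $\sigma|x-y|^2$.

Consider a serious step from $x^-$ to $x$, with aggregate $a$. Put $u=x-x^-$, $s=|u|$, and $\beta=f_1(x)-f_2(x)$. We call the step *trapped* if $f_1(x^-)>f_2(x^-)$, $a(x)=q_{x^-}(x)$, and

$$|x|+s\le\varepsilon^4,\qquad |u/s-e|\le\varepsilon,\qquad \varepsilon^{-3}s^2\le\beta\le\varepsilon^2s.\tag{10}$$

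Note that (10) implies $s\le\varepsilon^5$.

**LEMMA 3** (trapped steps repeat). *Let $\varepsilon$ be sufficiently small, depending only on $\vartheta$, $m$, $\sigma$, and an upper bound for $\eta$. A trapped step is followed by one null step and then by a trapped step of at most half its length. The parameters do not change.*

*Proof.* All implied constants depend only on the quantities listed.

*The null step.* After the trapped step, the bundle is $\{q_x,q_{x^-},a\}$. All its errors lie in $[0,\sigma s^2]$, so $\eta$ is unchanged. Write the next candidate as $y=x+v$. By (5),

$$v=Ru-\lambda(h+Ru),\qquad h=g+O(\varepsilon^2).$$

If $\lambda>0$, the oracle cuts with positive multipliers attain the maximum in (2). Their errors are nonnegative, so $\langle h,v\rangle\ge-E(a)-R\langle u,v\rangle$. Substituting for $v$ and using $\langle g,e\rangle=0$ gives

$$\lambda|h+Ru|^2\le E(a)+\langle h+Ru,Ru\rangle=O(\varepsilon s).$$

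Hence, whether or not $\lambda>0$,

$$v=Rs\,(e+O(\varepsilon)).\tag{11}$$

In particular $y\in B$, and

$$f_1(y)-f(x)=O(\varepsilon s),\qquad f_2(y)-f(x)=Rs\sin\vartheta+O(\varepsilon s).$$

Thus $f_2$ alone is active at $y$, the step is null, and no restart occurs.

The new aggregate $a'$ has slope $-v$ at $x$. By (9) and (10),

$$0\le E(a')\le\sigma s^2=O(\varepsilon^3\beta),\qquad E(q_y)=\beta+O(s^2)=\beta(1+O(\varepsilon^3))>0.$$

Again $\eta$ is unchanged.

*The serious step.* The bundle is now $\{q_y,q_x,a'\}$. Put $g_1=\nabla q_x(x)$ and $g_2=\nabla q_y(x)$. The three cuts agree at $x'=x+u'$ precisely when

$$\langle g_1+v,u'\rangle=-E(a'),\qquad\langle g_2+v,u'\rangle=E(q_y)-E(a').$$

The rows of this system are $g+O(\varepsilon^2)$ and $g'+O(\varepsilon^2)$. It therefore has the unique solution

$$u'=\frac\beta{\sin\vartheta}\,(e+O(\varepsilon^2)).\tag{12}$$

Its length satisfies $s'\asymp\beta\le\varepsilon^2s$. By (8) and (11),

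$$v-u'=\lambda_1(g_1+v)+\lambda_2(g_2+v),\qquad\lambda_i=Rs\,(c_i+O(\varepsilon))>0,$$

and $\lambda_1+\lambda_2<1$. Equivalently,

$$-u'=\lambda_1g_1+\lambda_2g_2+(1-\lambda_1-\lambda_2)(-v).$$

This is the optimality condition for (2), so $x'$ is the candidate.

Since $q_x(x')=q_y(x')$, the bounds (9) give

$$0\le f_1(x')-q_x(x')\le\sigma s'^2,\qquad q_x(x')-f_2(x')\asymp|x'-y|^2\asymp s^2.$$

Hence $f(x')=f_1(x')$, and $\beta':=f_1(x')-f_2(x')\asymp s^2$. The predicted decrease satisfies

$$\delta=f(x)-a'(x')\ge\langle v,u'\rangle\ge ss'/2.$$

Therefore $f(x')\le f(x)-\delta+\sigma s'^2\le f(x)-m\delta$, and the step is serious.

*The new step is trapped.* We have $f_1(x)>f_2(x)$, and $q_x$ attains the model value at $x'$. Since $s'\le s/2$, we also have $|x'|+s'\le|x|+s$. The direction bound in (10) follows from (12). Finally,

$$\frac{\beta'}{s'}\asymp\frac{s^2}\beta\le\varepsilon^3,\qquad\frac{s'^2}{\beta'}\asymp\frac{\beta^2}{s^2}\le\varepsilon^4.$$

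For small $\varepsilon$, these imply $\varepsilon^{-3}s'^2\le\beta'\le\varepsilon^2s'$. □

### 5.2. Proof of Theorem 2.

By Remark 1, take $R_0=1$ and $M_0$ large. Put $R=1+\eta$, $\sigma=\min\{1,(\rho-\eta)/2\}$, $t=\varepsilon^7$, and

$$u=te-\frac{2t^2}{1-m}\,g,\qquad h=-Rg-(R+1)u,\qquad E_0=\langle h-g,u\rangle.$$

Then $E_0=(R+1)\big(2t^2/(1-m)-|u|^2\big)$ is positive and $O(t^2)$. Define $f_i=F_i-\frac\eta2|\cdot|^2$ and $f=\max_if_i$, where

$$\begin{aligned}
F_1(x)&=\langle g,x\rangle+\tfrac\sigma2|x|^2,\\
F_2(x)&=\langle g',x\rangle-\tfrac\sigma2|x|^2-b,\\
F_3(x)&=\langle h,x\rangle-E_0-\tfrac\sigma2|x+g|^2,\\
F_4(x)&=2R\langle g,x\rangle-2\eta(1-1/\Gamma),\\
F_5(x)&=R|x|^2-C.
\end{aligned}$$

The piece $F_4$ is omitted if $\eta=0$. Choose $b$ so that $F_1(u)-F_2(u)=\varepsilon^{10}$; then $b=t\sin\vartheta+O(\varepsilon^{10})>0$. Choose $C$ so large that $F_5$ is inactive for $|x|\le3$.

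The function $f$ is coercive, and every $f_i$ has Hessian at least $-(\eta+\sigma)I$. For small $\varepsilon$, only $F_1$ and $F_2$ can be active on $B$, and (9) holds strictly. Direct comparison shows that the only active piece is $F_1$ at $0$ and at $u$, and $F_3$ at $-g$. If $\eta>0$, the only active piece at $2g$ is $F_4$.

*Setting the parameter.* If $\eta=0$, start at the origin. If $\eta>0$, start at $2g$, where $f=4+2\eta/\Gamma$ and $\nabla f=2g$. The first step goes to the origin and is serious, because $f(0)=0$ and $\delta_1=4$. The old tangent has error $-2\eta/\Gamma$ at the origin, so Step 4 sets the parameter to $\eta$. The old cut then becomes $f_4$. In (2) it is strictly below the cut of the origin at $v=-g$.

*Entering the trap.* In both cases, the candidate computed at the prox-center $0$ is $-g$, and the aggregate is $q_0$. This step is null, because $f(-g)=R-\eta/2+O(t)>0$. Its cut has slope $h$ at the origin and error $E_0>0$.

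The two distinct cuts in the bundle agree at $u$, and

$$-u=\frac R{R+1}\,g+\frac1{R+1}\,h.$$

So $u$ is the next candidate. Its predicted decrease is at least $2t^2/(1-m)$, whereas $f(u)-q_0(u)=\frac\sigma2|u|^2\le t^2$. The step is therefore serious. It is trapped, with strict inequalities in (10), because $s\asymp\varepsilon^7$ and $\beta=\varepsilon^{10}$.

*Stability.* These initial iterations involve at most two distinct cuts each. Every active cut has a positive multiplier, a single piece is active at each oracle point, and the inequalities deciding the tests are strict. The iterations thus depend continuously on the starting point and on the pieces. After a small perturbation, the algorithm still makes a trapped step, with a parameter close to $\eta$ for which (9) holds.

Lemma 3 now applies indefinitely. The prox-centers converge to an interior point $\bar x$ of $B$, and $f_1(\bar x)=f_2(\bar x)$ because $\beta\to0$. Hence $\partial f(\bar x)$ is the segment joining $\nabla f_1(\bar x)$ and $\nabla f_2(\bar x)$. Its endpoints are within $\varepsilon^2$ of $g$ and $g'$, which gives (b) and (c) for small $\varepsilon$. □

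*Remark 3.* The proof of Lemma 3 shows that the serious step lengths satisfy $s_{k+2}\asymp s_k^2$. The method thus approaches the nonstationary point at a superlinear rate.

## 6. Circling on a differentiable function.

**THEOREM 3** (the Lipschitz gradient is needed). *Fix any parameters of Algorithm* 1 *and any $\alpha\in(0,1)$. There is a coercive lower-$\mathcal C^2$ function on $\mathbb R^4$ with locally $\alpha$-Hölder gradient, and a starting point, for which the run does not terminate and $\bar\eta=0$. The accumulation points of its prox-centers form a two-dimensional torus on which $|\nabla f|$ is a positive constant.*

Every point of this torus is acute. So the hypothesis of Theorem 1(a) cannot be dropped, and the exponent one in Theorem 1(c) cannot be lowered.

We prescribe the run first and interpolate the function afterwards. When all errors vanish, turning through an angle $\psi$ multiplies the step length by $\cos\psi$. Concentrating the turns at occasional corners slows the iterates enough to make the total decrease finite. We may assume $\alpha\ge1/3$, and we put $\nu=2\alpha/(1+\alpha)\in[1/2,1)$.

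### 6.1. Interpolation.

The following lemma is a consequence of the convex extension theorem of Azagra and Mudarra [2]. We give a direct proof.

**LEMMA 4** (Hölder interpolation). *Let $X\subset\mathbb R^N$ be bounded. Suppose that bounded data $(f_x,g_x)_{x\in X}$ satisfy*

$$f_x-f_y-\langle g_y,x-y\rangle\ge-C|x-y|^2,\qquad|g_x-g_y|\le C|x-y|^\nu\tag{13}$$

*for all $x,y\in X$. Then they are the values and gradients of a coercive lower-$\mathcal C^2$ function with locally $\alpha$-Hölder gradient.*

*Proof.* Put $\rho=2C+2$, $F_x=f_x+\frac\rho2|x|^2$, $G_x=g_x+\rho x$, and $r=2/\nu>2$. Since $X$ is bounded, there is $c>0$ such that

$$F_x-F_y-\langle G_y,x-y\rangle\ge|x-y|^2\ge c|G_x-G_y|^r.$$

Define the finite convex function

$$\Phi(p)=\sup_{x\in X}\{\langle x,p\rangle-F_x+c|p-G_x|^r\}.$$

At $p=G_y$ the supremum is attained by $x=y$. Thus $\Phi(G_y)=\langle y,G_y\rangle-F_y$ and $y\in\partial\Phi(G_y)$.

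Uniform convexity of power $r$ passes from $|\cdot|^r$ to $\Phi$. Hence $\langle x-x',p-p'\rangle\ge c'|p-p'|^r$ whenever $x\in\partial\Phi(p)$ and $x'\in\partial\Phi(p')$. The conjugate $F=\Phi^*$ is therefore finite and differentiable, and its gradient is Hölder with exponent $1/(r-1)=\alpha$. It satisfies $F(y)=F_y$ and $\nabla F(y)=G_y$ on $X$.

Take $f=F-\frac\rho2|\cdot|^2+\rho\operatorname{dist}(\cdot,D)^2$, where $D$ is a ball containing $X$. □

### 6.2. The path.

Identify $\mathbb R^4$ with $\mathbb C^2$. Let $\omega_1=\sqrt{2/3}$ and $\omega_2=\sqrt2\,\omega_1$, and define

$$\gamma(t)=\frac1{\sqrt2}\Big(\frac{e^{i\omega_1t}}{\omega_1},\frac{e^{i\omega_2t}}{\omega_2}\Big),\qquad P(x)=\big(\omega_1^2|x_1|^2+\omega_2^2|x_2|^2\big)^{1/2}.$$

Then $|\gamma'|=|\gamma''|=1$ and $\gamma\perp\gamma'$. For $r>0$ we have $P(r\gamma)=r$ and $\nabla P(r\gamma)=-\gamma''$.

The curve stays away from itself, in the sense that

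$$|\gamma(t+\Delta)-\gamma(t)|\ge c\min\{\Delta,1/\Delta\}\qquad(\Delta>0).\tag{14}$$

To see this, write $\omega_l\Delta=2\pi k_l+\xi_l$ with integers $k_l\geq 0$ and $|\xi_l|\le\pi$. The left side of (14) is comparable to $|\xi_1|+|\xi_2|$. If $k_1=0$, then $\xi_1=\omega_1\Delta$. Otherwise,

$$|\sqrt2\,\xi_1-\xi_2|=2\pi|\sqrt2\,k_1-k_2|\ge\frac{2\pi}{\sqrt2\,k_1+k_2}\ge\frac c\Delta.$$

We now build a polygon with vertices $v_j=r_j\gamma(t_j)$, starting from $t_0=0$ and $r_0=1$. Side $j$ has unit direction $T_j$ and consists of $K_j$ steps of length $s_j$. Let $\psi_j$ be the angle between $T_{j-1}$ and $T_j$, and put $\theta_j=s_{j-1}^\nu$.

To initialize, take $s_{-1}>0$ small and let $T_{-1}$ be the unit vector along $\gamma'(0)-s_{-1}\gamma(0)$. Implied constants below depend only on $\nu$.

**LEMMA 5** (a slowly decelerating polygon). *If $s_{-1}$ is small enough, the polygon can be chosen so that, for all $j\ge0$:*

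(a) *$v_{j+1}-v_j=K_js_jT_j$ and $s_j=s_{j-1}\cos\psi_j$;*

(b) *$\theta_j\le K_js_{j-1}\le2\theta_j$ and $\theta_j/2\le t_{j+1}-t_j\le5\theta_j$;*

(c) *$r_{j+1}=r_j-K_js_{j-1}^2\ge1/2$;*

(d) *$T_{j-1}-T_j=-d_j\gamma''(t_j)+O(\theta_j^2)$ with $d_j\asymp\theta_j$. In particular, $\psi_j\asymp\theta_j$.*

*Proof.* Let $\bar t_j=(t_j+t_{j+1})/2$ and $\bar t_{-1}=0$. We prove the assertions by induction, together with

$$T_j=\gamma'(\bar t_j)-s_j\gamma(\bar t_j)+O(s_j^{2\nu}),\tag{15}$$

which holds for $j=-1$.

Set $K_j=\lceil\theta_j/s_{j-1}\rceil$ and define $r_{j+1}$ by (c). For $i<j$, items (a) and (d) give $s_{i-1}-s_i\asymp s_{i-1}\theta_i^2$. Therefore

$$1-r_{j+1}\le2\sum_{i\le j}s_{i-1}\theta_i\le2s_{j-1}\theta_j+C\sum_{i<j}\frac{s_{i-1}-s_i}{s_{i-1}^\nu}=O(s_{-1}^{1-\nu}).$$

This proves (c).

For $\Delta\in[\theta_j/2,5\theta_j]$, put $D(\Delta)=r_{j+1}\gamma(t_j+\Delta)-v_j$. With $\bar r=(r_j+r_{j+1})/2$ and $\bar t=t_j+\Delta/2$, Taylor expansion gives

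$$D(\Delta)=\Delta\bar r\,\gamma'(\bar t)-K_js_{j-1}^2\gamma(\bar t)+O(\theta_j^3),\qquad|D(\Delta)|=\Delta\bar r\,(1+O(\theta_j^2)).\tag{16}$$

By (15) for $j-1$, the angle $\psi(\Delta)$ between $D(\Delta)$ and $T_{j-1}$ is $O(\theta_j)$. Once $s_{-1}$ is small, the constant in this bound does not depend on the one in (15), so constants do not accumulate in the induction.

The continuous function $|D(\Delta)|-K_js_{j-1}\cos\psi(\Delta)$ is negative at $\theta_j/2$ and positive at $5\theta_j$. Choose a zero $\Delta$, and set

$$t_{j+1}=t_j+\Delta,\qquad T_j=\frac{D(\Delta)}{|D(\Delta)|},\qquad s_j=s_{j-1}\cos\psi(\Delta).$$

This gives (a) and (b), with $s_j=s_{j-1}(1+O(\theta_j^2))$. Dividing the first formula in (16) by $|D(\Delta)|=K_js_j$ gives (15). Subtracting (15) for $j$ from (15) for $j-1$ gives (d), with $d_j=\bar t_j-\bar t_{j-1}$. □

Items (a) and (d) also imply

$$\theta_{j+1}^{-2}-\theta_j^{-2}=\theta_j^{-2}\big((\cos\psi_j)^{-2\nu}-1\big)\asymp1.\tag{17}$$

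Hence $\theta_j\to0$ and $t_j\to\infty$. Let $r_\infty\ge1/2$ be the limit of $r_j$.

### 6.3. Proof of Theorem 3.

By Remark 1, take $R_0=1$ and $M_0>1$.

*The data.* Put

$$w_j=s_jT_j,\qquad z_j=\frac{T_{j-1}-(\cos\psi_j)T_j}{\sin\psi_j},\qquad g_j=z_j-w_j.$$

The unit vector $z_j$ is orthogonal to $T_j$. By Lemma 5,

$$z_j=-\gamma''(t_j)+O(\theta_j),\qquad w_{j-1}-w_j=(s_{j-1}\sin\psi_j)\,z_j.\tag{18}$$

Define $\phi_j=r_\infty+\sum_{i\ge j}K_is_i^2$ and $\ell_j(x)=\phi_j+\langle g_j,x-v_j\rangle$. Then $\ell_j(v_{j+1})=\phi_{j+1}$. To each point $x=v_j+kw_j$ with $0\le k<K_j$, assign the value $\ell_j(x)$ and the gradient $g_j$.

We have

$$0\le r_j-\phi_j=\sum_{i\ge j}K_i(s_{i-1}^2-s_i^2)\le4\theta_js_{j-1}\le4\theta_j^2.$$

Moreover, each point of side $j$ equals $r_j\gamma(t)+O(\theta_j^2)$ for some $t\in[t_j,t_{j+1}]$. Consequently, on that side,

$$\ell_j(x)=P(x)+O(\theta_j^2),\qquad g_j=\nabla P(x)+O(\theta_j).\tag{19}$$

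*Verification of* (13). For two points on the same side, (13) is immediate.

Consider next two points on adjacent sides $j-1$ and $j$. The functions $\ell_{j-1}$ and $\ell_j$ agree at $v_j$. By Lemma 5(d) and (18),

$$\begin{aligned}\langle g_j-g_{j-1},T_j\rangle&=\langle z_{j-1},T_{j-1}-T_j\rangle=d_j+O(\theta_j^2)>0,\\ \langle g_j-g_{j-1},T_{j-1}\rangle&=\sin\psi_j+s_{j-1}-s_j\cos\psi_j>0.\end{aligned}\tag{20}$$

So each affine function dominates the other on its own side, which gives the first inequality in (13). The points are at least $s_{j-1}$ apart, and $|g_j-g_{j-1}|=O(\theta_j)=O(s_{j-1}^\nu)$. This gives the second.

Finally, let $x$ and $y$ lie on sides $i$ and $j\ge i+2$. We claim that $|x-y|\ge c\theta_i$. By (17), $\theta_l\asymp\theta_i$ whenever $0\le l-i\le\theta_i^{-2}$. There are two cases.

- If $j-i\le\theta_i^{-2}$, the curve parameters of $x$ and $y$ differ by an amount between $c\theta_i$ and $C/\theta_i$. The map $x\mapsto x/P(x)$ is Lipschitz on $\{1/4\le P\le2\}$, so (14) gives $|x-y|\ge c\theta_i-O(\theta_i^2)$.
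- If $j-i>\theta_i^{-2}$, then $r_{i+1}-r_j\ge c\,s_i/\theta_i\ge c'\theta_i$, because $\nu\ge1/2$. Hence $P(x)-P(y)\ge c'\theta_i-O(\theta_i^2)$.

The claim follows for small $s_{-1}$. By (19), the data at $x$ and $y$ differ from those of $P$ by $O(|x-y|^2)$ in value and $O(|x-y|)$ in gradient. Since $P$ is smooth away from the origin, (13) holds.

Add one more point, $y^0=v_0-g_0$, with value $\phi_0+1-s_0^2$ and gradient $-z_0-w_0$. We have $y^0=\gamma(0)+\gamma''(0)+O(\theta_0)$, so $P(y^0)=1/3+O(\theta_0)$. This point is therefore at positive distance from the polygon, and (13) persists with a larger constant. Let $f$ be the function given by Lemma 4.

*The run.* Start at $v_0$. The first candidate is $y^0$. It is null, and its cut has zero error at $v_0$.

When $\eta=0$ and all errors vanish, $-u_n$ is the point of least norm in the convex hull of the slopes, and $\delta_{n+1}=|u_n|^2$. The slopes are now $\pm z_0-w_0$, so the next step is $w_0$.

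Suppose that the algorithm takes the step $w_j$ from a data point of side $j$, with all errors zero. Then $f$ decreases by exactly $s_j^2$, and the step is serious. The old prox-center's cut and the aggregate both agree with $f$ at the new prox-center. Thus all errors are again zero, and $\eta$ remains zero. There are two possibilities for the next step.

- If the new prox-center is not $v_{j+1}$, the slopes are $z_j-w_j$ and $-w_j$. The step is again $w_j$.
- If it is $v_{j+1}$, the slopes are $g_{j+1}$, $g_j$, and $-w_j$. By (18), $-w_{j+1}$ lies on the segment joining $-w_j$ and $g_{j+1}$. Its inner product with each of these two slopes is $s_{j+1}^2$, and its inner product with $g_j$ is larger by (20). So it is the point of least norm, and the step is $w_{j+1}$.

By induction, the prox-centers traverse the whole polygon. Since $t_j\to\infty$, $\theta_j\to0$, and $\omega_2/\omega_1$ is irrational, their accumulation set is the torus $r_\infty\overline{\gamma(\mathbb R)}$. Finally, $|g_j|\to1$ and $\nabla f$ is continuous, so $|\nabla f|=1$ on this torus. □

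## 7. Conclusion.

For the three-cut variant, the case left open in [5] has a geometric description. Once the convexification parameter is positive, a nonterminating run can accumulate at a nonstationary point only if two subgradients there form at least a right angle. The angle is optimal, and failures beyond it are stable under perturbation. When the parameter stays at zero, a locally Lipschitz gradient ensures one stationary accumulation point, and no smaller Hölder exponent does.

With the default parameters and the solver `qpdf2`, the experiments in [5, Tables 10, 12, and 14] reach a value below $0.05$ on 48 of 50 problems with three cuts, against 30 and 33 with the larger bundles. Theorem 1 and Example 1 are consistent with that observation. They are asymptotic statements, however, and give no guarantee for runs stopped at a positive tolerance.

Two questions remain open. One is whether a nonterminating run can converge to a kink of exactly a right angle. The other is whether every accumulation point is stationary when $\bar\eta=0$ and the gradient is Lipschitz.

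## REFERENCES

[1] F. Atenas, C. Sagastizábal, P. J. S. Silva, and M. Solodov, *A unified analysis of descent sequences in weakly convex optimization, including convergence rates for bundle methods*, SIAM J. Optim., 33 (2023), pp. 89–115.

[2] D. Azagra and C. Mudarra, *Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$*, Proc. Lond. Math. Soc., 114 (2017), pp. 133–158.

[3] M. Díaz and B. Grimmer, *Optimal convergence rates for the proximal bundle method*, SIAM J. Optim., 33 (2023), pp. 424–454.

[4] W. Hare and C. Sagastizábal, *Computing proximal points of nonconvex functions*, Math. Program., 116 (2009), pp. 221–258.

[5] W. Hare and C. Sagastizábal, *A redistributed proximal bundle method for nonconvex optimization*, SIAM J. Optim., 20 (2010), pp. 2442–2473.

[6] W. Hare, C. Sagastizábal, and M. Solodov, *A proximal bundle method for nonsmooth nonconvex functions with inexact information*, Comput. Optim. Appl., 63 (2016), pp. 1–28.

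[7] K. C. Kiwiel, *An aggregate subgradient method for nonsmooth convex minimization*, Math. Program., 27 (1983), pp. 320–341.

[8] K. C. Kiwiel, *A linearization algorithm for nonsmooth minimization*, Math. Oper. Res., 10 (1985), pp. 185–194.

[9] J. Liang, R. D. C. Monteiro, and H. Zhang, *Proximal bundle methods for hybrid weakly convex composite optimization problems*, preprint, arXiv:2303.14896, 2023.

[10] F.-Y. Liao and Y. Zheng, *A proximal descent method for minimizing weakly convex optimization*, preprint, arXiv:2509.02804, 2025.

[11] R. Mifflin, *A modification and an extension of Lemaréchal's algorithm for nonsmooth minimization*, Math. Programming Stud., 17 (1982), pp. 77–90.

[12] D. Noll, O. Prot, and A. Rondepierre, *A proximity control algorithm to minimize nonsmooth and nonconvex functions*, Pac. J. Optim., 4 (2008), pp. 569–602.

[13] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

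[14] P. Wolfe, *A method of conjugate subgradients for minimizing nondifferentiable functions*, Math. Programming Stud., 3 (1975), pp. 145–173.
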